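# Pricing peer-to-peer sharing with private network laws: posted prices are asymptotically optimal among ex post mechanisms for rich populations

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Courcoubetis, Duan and Weber showed that a uniform price is asymptotically optimal for a sharing platform whose users follow one known law of network value, such as Metcalfe's or Zipf's, and differ by a private scalar. We make the whole law private. Users' types are i.i.d. strictly increasing concave functions of the participation share.

We determine the optimal large-market profit among ex post mechanisms (deterministic dominant-strategy mechanisms and lotteries over them) for every *rich* population. Richness means that the support contains the curves that rise linearly and then level off; full support suffices. The optimum is reached with at most two posted prices and a vanishing share of free users, and with one price under regularity. Under an analogous support condition, the result extends to multi-sided platforms with bounded Lipschitz externalities of either sign.

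Neither richness nor the ex post requirement can be dropped. At zero cost, suppose that posted prices earn a fraction $1/\rho$ of the complete-information profit. Then in any population the large-market fraction is $O(1/\sqrt\rho)$ for ex post mechanisms and $O(1/\log\rho)$ for Bayesian mechanisms. Both orders are tight, the second even for rich populations.

## 1 Introduction

Members of a sharing platform disagree about how much its size matters. A commuter may need WiFi coverage on a few streets, while a courier benefits from every new access point. One member of a social network gains from each newcomer, as Metcalfe's law predicts, while another gains little once her friends have joined. The platform rarely knows who is who. It could try to find out by offering different network sizes at different fees. We ask whether such screening can beat a simple membership fee in a large market.

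For one-dimensional private information, much is known. Norman [2] and Courcoubetis and Weber [3] show that fixed fees are asymptotically optimal for providing excludable public goods. Li et al. [1] prove the corresponding statement for profit, with utilities $\theta_i\phi(m)$, uniform $\theta_i$ and three known laws $\phi$. They also introduce the price of information (PoI). Meisner and Pillath [4] solve the finite market for scalar types under single crossing. These analyses rest on Myerson's method [5], which does not apply when the shape of the utility is private. The platform models of Rochet and Tirole [6] and Weyl [7] allow multidimensional heterogeneity, but they assume one tariff per side. Such an assumption needs support, because simple prices can be arbitrarily far from optimal in multidimensional screening [9, 10]. We know of no earlier determination of the optimal large-market ex post profit when the network law is private.

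The usual large-market intuition does not settle the question. A typical user has little influence on the *distribution* of the network size [11], but every user may still control its *realization*, as under a parity rule. We show that a platform can sometimes profit from this.

Our contributions are the following.

- **Posted prices are optimal with infinite-dimensional types.** For every rich population, at most two posted prices attain the large-market optimum over all ex post mechanisms (Theorem 2). With zero cost and a uniform scale independent of the law, the optimal fee is a single price, computed as if everyone followed the harmonic mean of the private laws (Corollary 3).
- **A square-root law without richness.** At zero cost, ex post mechanisms can reduce the PoI of posted prices from $\rho$ to order $\sqrt\rho$, and never further (Theorem 4). The extremal mechanism is deterministic and sets the network size by a modular sum of the reports.
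- **A logarithmic law for Bayesian mechanisms.** At zero cost, these can reduce the PoI to order $\log\rho$, even for rich populations, and never further (Theorem 5).
- **Several sides.** Under support conditions, posted prices are asymptotically optimal among ex post mechanisms in the two-sided market of [1] with private laws, and in multi-sided markets with bounded Lipschitz externalities (Theorem 6).

## 2 System Model

### 2.1 Private Network Laws

There are $n$ users. Let $\pi_i\in\{0,1\}$ indicate whether user $i$ is admitted, and let $p_i$ be her payment. The *size* of the network is $s=\frac1n\sum_i\pi_i$. Her payoff is
$$u_i=\pi_i v_i(s)-p_i .$$
The platform earns $\sum_i(p_i-c\pi_i)$, where $c\ge0$ is the cost of serving one user.

The curve $v_i$ is private. It belongs to the set $\mathcal V$ of continuous, strictly increasing, concave functions on $[0,1]$ with $v(0)=0$. Curves are drawn independently from a *population* $F$, which does not depend on $n$ and has $W:=E\,v(1)<\infty$. Examples are Metcalfe's law $\theta s$, the Zipf-type law $\theta\ln(1+s/\sigma)$ and the coverage law $\theta(1-e^{-s/\sigma})$. They may all occur in one population.

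Define the *plateau curves*
$$w_{h,b}(s)=h\min\{1,s/b\}.$$

**Definition.** $F$ is *rich* if, for some $\bar\theta\in(0,\infty]$, we have $v(1)<\bar\theta$ almost surely and the closed support of $F$ in $C[0,1]$ contains $w_{h,b}$ for all $0<h<\bar\theta$ and $0<b\le1$.

Every distribution with full support on $\{v\in\mathcal V:v(1)<\bar\theta\}$ is rich. Three parameters also suffice. For $0<\eta\le 1$, let
$$\psi_\eta(x)=x\quad(x\le1),\qquad \psi_\eta(x)=1+\eta\ln x\quad(x>1).\tag{1}$$
The curve $\theta\,\psi_\eta(s/\sigma)/\psi_\eta(1/\sigma)$ follows Metcalfe's law up to size $\sigma$ and Zipf's law afterwards. Any positive density of $(\theta,\sigma,\eta)$ on $(0,1)^3$ gives a rich population.

### 2.2 Mechanisms

A mechanism is a Borel map from reported curves to admissions and payments.

- An *ex post mechanism* is deterministic. Whatever the others report, a truthful report maximizes a user's payoff and makes it nonnegative. Lotteries over such mechanisms do not raise the optimal profit.
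- A *Bayesian mechanism* may randomize. It must satisfy the same two conditions only in expectation over its coins and the other users' truthful reports.

Let $\Pi_E(n)$ and $\Pi_B(n)$ be the suprema of expected profit per user in the two classes. Write $\Pi_E$ and $\Pi_B$ for their upper limits as $n\to\infty$. We do not require mechanisms to be anonymous or continuous.

## 3 Optimal Pricing for Rich Populations

### 3.1 Posted Pricing Scheme

Demand at size $s$ and price $p$ is $D_s(p)=\Pr[v(s)\ge p]$. A *plan for size $s$* is a measure $\alpha$ on $[0,\infty)$, of mass at most one, with $\int D_s\,d\alpha=s$. It specifies the share of users who are offered each price. Put
$$R(s)=\sup_{\alpha}\int pD_s(p)\,\alpha(dp),\qquad \Pi_P=\sup_{0\le s\le1}\,\bigl(R(s)-cs\bigr).\tag{2}$$
Thus $R(s)$ is the ironed revenue [14] from selling quantity $s$ of a network of size $s$.

A plan with finitely many prices is run as follows.

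1. Set aside $r=\lceil\varepsilon n\rceil$ standby users, and announce a membership of $m=\lceil sn\rceil$.
2. Offer the prices of the plan to fixed groups of the other users, in the proportions $\alpha$. Each user accepts or declines.
3. If between $m-r$ and $m$ users accept, admit them and fill the remaining places with standby users for free. Otherwise admit and charge nobody.

Accepting exactly when $v_i(m/n)\ge p$ is a dominant strategy, so this is an ex post mechanism. Each user sends at most one bit.

**Proposition 1.** *For every population, plans with at most two prices suffice in (2), and the profit per user of the scheme approaches $\Pi_P$ with suitable plans and $\varepsilon\to0$. Suppose also that $v(s)$ is regular: its distribution is continuous and $qP_s(q)$ is concave in $q$, where $P_s(q)=\max\{p:D_s(p)\ge q\}$. Then the single price $P_s(s)$ attains $R(s)$.*

Appendix A contains the proof.

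### 3.2 Optimal Ex Post Scheme

**Theorem 2.** *For every rich population and every $c\ge0$,*
$$\lim_{n\to\infty}\Pi_E(n)=\Pi_P .$$
*In particular, if $v(s)$ is regular for all $s>0$, one uniform price together with a vanishing share of standby users is asymptotically optimal among ex post mechanisms.*

Appendix B contains the proof. Its idea is as follows. Given the others' reports, a user faces a menu of sizes and prices. If any type would choose size $\sigma$ from this menu, so would a high plateau type with its kink at $\sigma$. The size chosen by an admitted user is the size of the whole network, and in the limit this is independent of her type. Hence size $\sigma$ is a live option in her menu no more often than it is realized.

The platform could therefore draw the size in advance and offer each option separately, at no loss. Most of the work lies in handling a continuum of sizes and ties between them. Using extreme types to constrain a truthful mechanism is in the spirit of Roberts [12], although his characterization does not apply to this domain.

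**Corollary 3.** *Let $c=0$ and $v=\theta\phi$, where $\theta$ is uniform on $(0,1)$ and $\phi\in\mathcal V$ is an independent private law with $\phi(1)=1$. Suppose that the support of $\phi$ contains every $w_{1,b}$. Let $H(s)=1/E[1/\phi(s)]$. Then*
$$\lim_{n\to\infty}\Pi_E(n)=\max_{1/2\le s\le1}s(1-s)H(s),$$
*and the uniform price $(1-s^*)H(s^*)$ at a maximizer $s^*$ is asymptotically optimal among ex post mechanisms.*

Appendix C contains the proof. Since $s\le H(s)\le1$, this profit lies in $[4/27,1/4]$, while complete information yields $1/2$. So the PoI range $[2,27/8]$ of [1] continues to hold for these populations.

## 4 Price of Information

In this section $c=0$. A fully informed platform admits everyone and earns $W$ per user. Following [1], define
$$\mathrm{PoI}_P=W/\Pi_P,\qquad \mathrm{PoI}_E=W/\Pi_E,\qquad \mathrm{PoI}_B=W/\Pi_B .$$
In the models of [1], posted and optimal prices have the same PoI. Theorem 2 gives $\mathrm{PoI}_E=\mathrm{PoI}_P$ for rich populations. We now find how far apart the three numbers can be.

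### 4.1 Ex Post Mechanisms without Richness

**Theorem 4.** *Let $c=0$. Every population satisfies*
$$\mathrm{PoI}_E\ge\tfrac16\sqrt{\mathrm{PoI}_P}.$$
*There are finitely supported populations with arbitrarily large $\mathrm{PoI}_P$ and $\mathrm{PoI}_E\le\sqrt{2\,\mathrm{PoI}_P}$.*

Appendix D contains the proof. In the construction each type has an index, and the sum of the indices modulo $L$ selects the network size. The menus are arranged so that every buyer freely chooses that same size. This use of the other reports resembles the hat-guessing approach to derandomizing auctions [13]. Here it earns an unbounded multiple of what any lottery over posted prices can earn. With $L=2$ and four types, a parity rule already gains a factor approaching $3/2$.

Adding a rich component of sufficiently small mass, depending on $n$, barely changes this example. The convergence in Theorem 2 is therefore not uniform over rich populations, and we claim no rate for it.

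### 4.2 Bayesian Mechanisms

**Theorem 5.** *Let $c=0$. Every population satisfies*
$$\mathrm{PoI}_B\ge\tfrac1{25}\log_2\mathrm{PoI}_P .$$
*There are rich populations with arbitrarily large $\mathrm{PoI}_P=\mathrm{PoI}_E$ and $\mathrm{PoI}_B\le C\log \mathrm{PoI}_P$, where $C$ is an absolute constant.*

Appendix E contains the proof. The construction draws the size at random and sells access contingent on the draw. It is truthful in expectation for every profile of the others' reports, so Theorem 2 does not extend to that class either.

The geometrically spaced valuations in both constructions come from Briest et al. [9] and Hart and Nisan [10]. So do the use of well-separated lotteries and the bounding of revenue by a count of menu entries.

## 5 Pricing Extension to Multi-sided Markets

Now let side $k$ have $n_k$ users, where $n_k/n\to\beta_k>0$. It has cost $c_k\ge0$, population $F_k$ and demand $D^k_s$. Sides are public, and all curves are independent.

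**Theorem 6.**

*(i) Suppose that side 1 consists of contributors and side 2 of pure consumers, as in [1]. All curves lie in $\mathcal V$ and are evaluated at the admitted share $s$ of side 1. If both populations are rich, and $R_1$ is given by (2) for $F_1$, then*
$$\lim_{n\to\infty}\Pi_E(n)=\sup_{s}\Bigl\{\beta_1\bigl(R_1(s)-c_1s\bigr)+\beta_2\sup_{p\ge c_2}(p-c_2)D^2_s(p)\Bigr\}.$$

*(ii) Suppose that there are $d$ sides, and let $s\in[0,1]^d$ list their admitted shares. Curves are functions $v:[0,1]^d\to[0,\bar\theta)$ with Lipschitz constant less than $\bar\lambda$ in the maximum norm, where $\bar\theta,\bar\lambda<\infty$. Assume that the support of every $F_k$ contains all cones*
$$(h-\lambda\|s-b\|)^+,\qquad 0<h<\bar\theta,\quad 0<\lambda<\bar\lambda,\quad b\in[0,1]^d .$$
*Define $R_k(s)$ as in (2), with the constraint $\int D^k_s\,d\alpha=s_k$. Then*
$$\lim_{n\to\infty}\Pi_E(n)=\sup_s\sum_k\beta_k\bigl(R_k(s)-c_ks_k\bigr).$$

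*In both cases the limit is approached with at most two posted prices per side and a vanishing share of standby users.*

Appendix F contains the proof. Part (ii) needs neither monotonicity nor concavity. It covers congestion, and users who privately like or dislike another side. Under its assumptions, choosing participation levels and then pricing each side separately, as in [7], is asymptotically optimal among ex post mechanisms once revenues are ironed.

## 6 Conclusion

When network laws are private and sufficiently diverse, ex post truthfulness leaves a large platform nothing better than posted prices. Screening can pay if some laws are known to be absent, or if users accept lotteries over the network size. At zero cost, the first possibility can reduce the price of information to the order of its square root, and the second to the order of its logarithm. The exact ex post optimum for populations that are not rich remains open.

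## References

[1] Y. Li, C. Courcoubetis, L. Duan and R. Weber. Optimal pricing for peer-to-peer sharing with network externalities. arXiv:1805.09616, 2018.

[2] P. Norman. Efficient mechanisms for public goods with use exclusions. *Review of Economic Studies* 71, 2004.

[3] C. Courcoubetis and R. Weber. Incentives for large peer-to-peer systems. *IEEE Journal on Selected Areas in Communications* 24, 2006.

[4] V. Meisner and P. Pillath. Monetizing digital content with network effects: A mechanism-design approach. arXiv:2408.15196.

[5] R. Myerson. Optimal auction design. *Mathematics of Operations Research* 6, 1981.

[6] J.-C. Rochet and J. Tirole. Two-sided markets: A progress report. *RAND Journal of Economics* 37, 2006.

[7] E. G. Weyl. A price theory of multi-sided platforms. *American Economic Review* 100, 2010.

[8] J. Hartline, V. Mirrokni and M. Sundararajan. Optimal marketing strategies over social networks. *WWW*, 2008.

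[9] P. Briest, S. Chawla, R. Kleinberg and S. M. Weinberg. Pricing lotteries. *Journal of Economic Theory* 156, 2015.

[10] S. Hart and N. Nisan. Selling multiple correlated goods: Revenue maximization and menu-size complexity. arXiv:1304.6116.

[11] N. Al-Najjar and R. Smorodinsky. Pivotal players and the characterization of influence. *Journal of Economic Theory* 92, 2000.

[12] K. Roberts. The characterization of implementable choice rules. In *Aggregation and Revelation of Preferences*, 1979.

[13] G. Aggarwal, A. Fiat, A. Goldberg, J. Hartline, N. Immorlica and M. Sudan. Derandomization of auctions. *STOC*, 2005.

[14] J. Bulow and J. Roberts. The simple economics of optimal auctions. *Journal of Political Economy* 97, 1989.

## Appendix A: Proof of Proposition 1

The quantity and revenue of a plan form a barycenter of the bounded planar set
$$\{(D_s(p),pD_s(p)):p\ge0\}\cup\{(0,0)\}.$$
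They are therefore a convex combination of three of its points. Moving vertically to the upper boundary of that triangle preserves quantity, does not lower revenue, and uses at most two points.

In the regular case, use $pD_s(p)\le qP_s(q)$ for $q=D_s(p)$, reading the right side as zero when $q=0$. Jensen's inequality bounds the revenue of every plan by $sP_s(s)$. The price $P_s(s)$ attains this bound.

Now fix a plan with at most two prices, and fix $\varepsilon\in(0,1)$. Since $m/n\to s$ from above, $D_{m/n}(p)\to D_s(p)$. If $0<s<1$, the number of acceptances divided by $n$ converges in probability to $(1-\varepsilon)s\in(s-\varepsilon,s)$. If $s=1$, all $n-r$ users receive an offer and accept almost surely. In both cases the probability of cancellation vanishes, and profit per user tends to
$$(1-\varepsilon)\int pD_s\,d\alpha-cs .$$
Size zero yields zero profit. A diagonal choice of plans and of $\varepsilon$ completes the proof. ∎

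## Appendix B: Proof of Theorem 2

By Proposition 1, it remains to prove $\Pi_E\le\Pi_P$.

### B.1 Menus and their limit

A *menu* is a compact set $A\subset[0,1]\times[0,\infty]$ containing $(0,0)$. Its elements $(y,p)$ are *items*, with size $y$ and price $p$. Menus form a compact metrizable space in the Hausdorff topology.

A *favorite* of $w\in C[0,1]$ is an item that maximizes $w(y)-p$. Let $T_A(w)$ be the nonempty compact set of sizes of its favorites. The relation "$(y,p)$ is a favorite of $w$ in $A$" is closed, because every item of a limit menu is a limit of items of the approximating menus.

Fix an ex post mechanism, a user $i$ and the others' reports. Consider the pairs $(\pi_is,p_i)$ that she can obtain. By truthfulness each size has one price, so there are finitely many pairs. Add $(0,0)$, subtract the least price from all prices, and add $(0,0)$ again. The result is a menu $A_i$.

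The least price was nonpositive, so no payment has decreased. Her truthful outcome is still a favorite, since the shifted set contains an item of price zero. For upper bounds we may thus use these payments, which satisfy $0\le p_i\le v_i(1)$ and vanish when $\pi_is=0$. The menu depends only on $v_{-i}$. It is obtained by projecting Borel sets, so it is measurable for the completed product measure.

**Lemma B.1.** *There is a random tuple $(A,v,s,x,p)$, with $v\sim F$ and $x\in\{0,1\}$, such that:*

*(a) $v$ is independent of $A$;*

*(b) $v$ is independent of $s$;*

*(c) $(xs,p)$ is a favorite of $v$ in $A$;*

*(d) $E[x\mid s]=s$;*

*(e) $\Pi_E\le E[p]-cE[s]$.*

Note that $v$ need not be independent of the pair $(A,s)$.

*Proof.* Take mechanisms whose profits per user approach $\Pi_E$ along a sequence $n\to\infty$. Consider $(A_i,v_i,s,\pi_i,p_i)$ for a uniformly random user $i$. The law of $v_i$ is fixed and the other coordinates lie in compact spaces, so a subsequence converges in distribution.

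Properties (a), (c) and (d) hold for each $n$ and pass to the limit. For bounded continuous $f$ and $g$,
$$E[f(v_i)g(s)]=E\Bigl[g(s)\,\frac1n\sum_jf(v_j)\Bigr].$$
The law of large numbers now gives (b). Finally, $0\le p_i\le v_i(1)$ makes the payments uniformly integrable, which gives (e). ∎

Let $\mu$ be the law of $s$.

**Lemma B.2.** *For every $w$ in the support of $F$ and every interval $I\subset(0,1]$,*
$$\Pr[T_A(w)\subset I]\le\mu(I).$$

*Proof.* Every interval is a decreasing intersection of relatively open intervals, so we may assume that $I$ is relatively open. Let $F_\varepsilon$ be $F$ conditioned on the $\varepsilon$-ball around $w$. By (c), $T_A(v)\subset I$ implies $s\in I$. Conditioning on $v$ lying in the ball, and using (b) and then (a), gives
$$\mu(I)\ge E\bigl[F_\varepsilon\{u:T_A(u)\subset I\}\bigr].$$
If $T_A(w)\subset I$, closedness of the favorite relation makes the integrand equal to one for all small $\varepsilon$. Fatou's lemma finishes the proof. ∎

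### B.2 Counting the items that can be chosen

For $0<h<\bar\theta$, let $Z_h(A)$ consist of the items $(\sigma,q)\in A$ with $\sigma>0$ such that, for every $(y,q')\in A$,
$$y\le\sigma\ \Longrightarrow\ q-q'\le h(1-y/\sigma),\tag{3}$$
$$y>\sigma\ \Longrightarrow\ q'>q.\tag{4}$$
By (3), distinct items of $Z_h(A)$ have distinct sizes. These sets increase with $h$. Let $Z(A)$ be their union.

We use the following observation twice. Let $w$ be concave and nondecreasing, with $w(0)=0$ and $w(1)\le h$, and let $(\sigma,q)$ be a favorite of $w$ with $\sigma>0$. Then (3) holds, because for $y\le\sigma$,
$$q-q'\le w(\sigma)-w(y)\le w(\sigma)(1-y/\sigma).$$
Condition (4) holds as well if $w$ is strictly increasing, or if $\sigma=\max T_A(w)$. In particular, almost surely,
$$xs>0\ \Longrightarrow\ (xs,p)\in Z(A).\tag{5}$$

Define a measure on $(0,1]\times[0,\infty)$ by $\nu(B)=E\,|Z(A)\cap B|$. Conditions (3) and (4) are Borel in $(A,\sigma,q)$, so these counts are universally measurable.

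**Lemma B.3.** *If $F$ is rich, the size marginal of $\nu$ is at most $\mu$.*

*Proof.* Fix $0<h<h'<\bar\theta$, and write $w_b=w_{h',b}$.

*Step 1: $Z_h(A)$ is almost surely finite.* Put $C=h/(h'-h)$ and take $0<\delta<1/C$. Suppose that $(\sigma,q)\in Z_h(A)$ and $b\le\sigma\le b(1+\delta)$. We claim that
$$T_A(w_b)\subset I_b:=[\,b(1-C\delta),\,b(1+\delta)\,].\tag{6}$$
An item of size $y>\sigma$ has the same value to $w_b$ as $(\sigma,q)$, and by (4) it costs more. For an item $(y,q')$ with $y<b(1-C\delta)$, condition (3) gives
$$q-q'\le h(1-y/b)+h\delta<h'(1-y/b)=w_b(\sigma)-w_b(y).$$
Neither kind of item is a favorite, which proves (6).

Let $b$ range over the grid $(1+\delta)^{-j}$, $j\ge1$, and let $N_\delta$ count the grid points for which (6) holds. For small $\delta$, each point of $(0,1]$ lies in at most $C+3$ of the intervals $I_b$. Lemma B.2 gives $EN_\delta\le C+3$.

Any finitely many distinct sizes eventually occupy distinct grid cells. Hence $|Z_h(A)|\le\liminf N_\delta$ along any sequence $\delta\to0$. By Fatou's lemma, $Z_h(A)$ is almost surely finite. Since $h<\bar\theta$ was arbitrary, so is $Z_{h'}(A)$.

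*Step 2: almost surely, each $(\sigma,q)\in Z_h(A)$ satisfies $T_A(w_b)=\{\sigma\}$ for all $b\in[\sigma,1]$ close enough to $\sigma$.* Take $b$ so close that $h'/b>h/\sigma$. For an item $(y,q')$ with $y<\sigma$,
$$w_b(\sigma)-w_b(y)=\frac{h'}{b}(\sigma-y)>h(1-y/\sigma)\ge q-q'.$$
So every favorite has size at least $\sigma$.

By the observation above, the favorite of largest size belongs to the finite set $Z_{h'}(A)$. By (4), the items of that set with size above $\sigma$ cost at least $q+\gamma$, for some $\gamma>0$ that does not depend on $b$. Their additional value to $w_b$ is at most $h'(1-\sigma/b)$, which is less than $\gamma$ when $b$ is close to $\sigma$. Hence the largest favorite size is $\sigma$.

*Step 3: the bound.* Fix an interval $J\subset(0,1]$. Partition $(0,1]$ into dyadic cells $I=(b-2^{-k},b]$. Let $N'_k$ count the cells with $T_A(w_b)\subset I\cap J$. Lemma B.2 gives
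$$EN'_k\le\sum_I\mu(I\cap J)=\mu(J).$$
By Step 2, each item of $Z_h(A)$ with size in $J$ eventually contributes its own cell to $N'_k$. By Fatou's lemma, the expected number of such items is at most $\mu(J)$.

Let $h\uparrow\bar\theta$. This proves the inequality for intervals and hence for open sets. Outer regularity of $\mu$ extends it to Borel sets. ∎

### B.3 Conversion to posted prices

Let $\chi(B)=\Pr[(xs,p)\in B]$ for Borel sets $B\subset(0,1]\times[0,\infty)$. A favorite gives nonnegative payoff. So (5) and (a) imply
$$\chi(B)\le E\sum_{(\sigma,q)\in Z(A)\cap B}\mathbf 1[v(\sigma)\ge q]=\int_BD_\sigma(q)\,d\nu .$$
Thus $d\chi=f\,D_\sigma(q)\,d\nu$ for some function $0\le f\le1$.

By Lemma B.3, the size marginal of $f\nu$ is at most $\mu$. We can therefore disintegrate $f\nu$ as $\mu(d\sigma)\,\alpha_\sigma(dq)$, where each $\alpha_\sigma$ has mass at most one. Then
$$\chi(d\sigma,dq)=\mu(d\sigma)\,D_\sigma(q)\,\alpha_\sigma(dq).\tag{7}$$

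By (d), the size marginal of $\chi$ is $\sigma\mu(d\sigma)$. Hence $\int D_\sigma\,d\alpha_\sigma=\sigma$ for $\mu$-almost every $\sigma>0$, so $\alpha_\sigma$ is a plan for size $\sigma$. Since $p=0$ when $xs=0$, property (e) gives
$$\Pi_E\le\int_{(0,1]}\Bigl(\int qD_\sigma(q)\,\alpha_\sigma(dq)-c\sigma\Bigr)\mu(d\sigma)\le\Pi_P .\qquad∎$$

## Appendix C: Proof of Corollary 3

The population is rich with $\bar\theta=1$, so it suffices to compute $\Pi_P$.

Fix $s\ge1/2$, and write $H=H(s)$ and $\lambda=(2s-1)H\ge0$. Concavity gives $\phi(s)\in[1/2,1]$. Hence $D_s(p)=E(1-p/\phi(s))^+$ equals $1-p/H$ for $p\le1/2$. Moreover, $(p+\lambda)D_s(p)$ is nonincreasing for $p\ge1/2$. Maximizing the quadratic gives
$$(p+\lambda)D_s(p)\le s^2H\qquad\text{for all }p\ge0 .$$
Integrating against a plan yields $R(s)\le s^2H-\lambda s=s(1-s)H$. The price $(1-s)H\le1/2$ attains this value.

For $s<1/2$, we have $R(s)\le\sup_p pD_{1/2}(p)\le H(1/2)/4=R(1/2)$. ∎

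## Appendix D: Proof of Theorem 4

### D.1 Two estimates

Let $M=\sup_p pD_1(p)$, so that $0<M\le W$. Then
$$M/4\le\Pi_P\le M.\tag{8}$$
The upper bound follows from $D_s\le D_1$. The lower bound is the influence-and-exploit argument of [8]. Given $p$, concavity gives $q:=D_{1/2}(p/2)\ge D_1(p)$. Put mass $1/2$ on price $p/2$ and mass $(1-q)/2$ on price zero. This is a plan for size $1/2$, with revenue at least $pD_1(p)/4$.

Next, fix $L\ge1$ and choose $0=a_0<\dots<a_L=1$ with $Ev(a_j)=jW/L$. Put $\Delta_{ij}=v_i(a_j)-v_i(a_{j-1})$. In any mechanism, let $J$ be the index with $s\in(a_{J-1},a_J]$, taking $J=1$ if $s=0$. The law of large numbers in $L^1$ gives
$$E\,\frac1n\sum_i\Delta_{iJ}\le E\max_j\frac1n\sum_i\Delta_{ij}\longrightarrow \frac WL .\tag{9}$$

### D.2 The general bound

Use the menus of Appendix B.1. Let $t_{ij}$ be the least price in $A_i$ of a size in $(a_{j-1},a_j]$, omitting indices for which there is no such item. An admitted user satisfies $t_{iJ}\le p_i\le v_i(1)$. Since her item is a favorite, she also satisfies $p_i\le t_{iJ}+\Delta_{iJ}$. Therefore every user has
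$$p_i\le\sum_jt_{ij}\mathbf 1[v_i(1)\ge t_{ij}]+\Delta_{iJ}.$$
Each $t_{ij}$ is independent of $v_i$, so each term of the sum has expectation at most $M$. By (9),
$$\Pi_E\le LM+W/L .$$
Take $L=\lceil\sqrt{W/M}\,\rceil$. With (8) we get $\Pi_E\le3\sqrt{MW}\le6\sqrt{\Pi_PW}$, which is the claimed bound.

### D.3 The construction

**Population.** Fix $L\ge2$ and let $K=L(L+1)/2$. For a large number $\Lambda$, set
$$\Gamma=\Lambda^{K+1},\qquad\gamma=2/\Lambda,\qquad\eta=\gamma/\ln\Gamma,\qquad s_u=\Gamma^{u-L-1}\quad(1\le u\le L).$$
Order the pairs $(\ell,t)$ with $1\le t\le\ell\le L$ by increasing $\ell$, breaking ties by *decreasing* $t$. If $(\ell,t)$ is the $k$th pair, put $\theta_{\ell,t}=\Lambda^k$.

Type $(\ell,t)$ has *index* $\ell$ and curve $v_{\ell,t}(s)=\theta_{\ell,t}\psi_\eta(s/s_t)$, with $\psi_\eta$ from (1). Thus
$$v_{\ell,t}(s_u)\le1/\Lambda\quad(u<t),\qquad v_{\ell,t}(s_u)=\theta_{\ell,t}\bigl(1+\gamma(u-t)\bigr)\quad(u\ge t),$$
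and $\theta_{\ell,t}\le v_{\ell,t}(1)\le\theta_{\ell,t}(1+\gamma L)$.

Give this type probability $s_1/\theta_{\ell,t}$. These probabilities sum to less than $s_1$. All other users are *idle*, with curve $s\mapsto s_1s/\Lambda$ and index zero. Summing geometric series gives, as $\Lambda\to\infty$,
$$W=(K+o(1))\,s_1,\qquad M\le(1+o(1))\,s_1.\tag{10}$$

**Menus.** For $g\in\{0,\dots,L-1\}$, menu $A^g$ offers size $s_u$ at price $(1-\gamma)\theta_{u+g,u}$, for $1\le u\le L-g$. Idle users buy nothing.

Consider type $(\ell,t)$ with $\Lambda$ large. Items with $u+g>\ell$ cost at least $(1-\gamma)\Lambda\theta_{\ell,t}$ and give negative payoff. Items with $u<t$ also give negative payoff. Only the items with $t\le u\le\ell-g$ remain, and there are three cases.

- If $\ell-g<t$, she buys nothing.
- If $\ell-g=t$, she buys item $t$ and pays $(1-\gamma)\theta_{\ell,t}$.
- If $\ell-g>t$, each remaining pair $(u+g,u)$ precedes $(\ell,t)$. Its item therefore costs at most $\theta_{\ell,t}/\Lambda$. Each step up in size adds value $2\theta_{\ell,t}/\Lambda$, so she buys item $\ell-g$.

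Thus **every buyer of index $\ell$ chooses item $\ell-g$**. These choices are strict. For large $n$ they are unchanged when we replace each offered size $s_u$ by $m_u/n$, where $m_u=\lceil s_un\rceil$.

**Mechanism.** Set aside $m_L$ standby users, whose reports are ignored. Call the rest active. For active user $i$, let
$$g_i=\Bigl(-\sum_{j\ne i}\ell_j\Bigr)\bmod L,$$
where the sum is over the reported indices of the other active users. Offer her $A^{g_i}$ if all those users report curves in the support and fewer than $m_1$ of them report non-idle curves. Otherwise offer her only the outside option. Give her a favorite item for her report, with a fixed rule for ties.

These choices are jointly feasible. If all active reports are in the support, there are at most $m_1$ buyers. Each chooses the item $u\in\{1,\dots,L\}$ with
$$u\equiv\ell_i-g_i\equiv\sum_j\ell_j\pmod L,$$
which is the same item for all of them. If some active report lies outside the support, at most one user buys. Whenever there is a buyer, free standby users bring the membership to exactly $m_u$. Otherwise nobody is admitted. An active user's menu does not depend on her report, so this is an ex post mechanism on all of $\mathcal V$.

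**Profit.** As $n\to\infty$, each active user receives her menu with probability tending to one. The indices $0$ and $1$ both have positive probability, so $g_i$ converges to the uniform distribution. It is also independent of $v_i$. Counting only the payments made when $g_i=\ell-t$,
$$\liminf_n\Pi_E(n)\ge(1-s_L)(1-\gamma)\,Ks_1/L .$$
With (8) and (10), this gives $\mathrm{PoI}_P\ge K-o(1)$ and $\mathrm{PoI}_E\le L+o(1)$ as $\Lambda\to\infty$. Since $L<\sqrt{2K}$ and $L$ is arbitrary, the theorem follows. ∎

## Appendix E: Proof of Theorem 5

### E.1 The general bound

Keep the notation of Appendix D.1, and fix a user $i$. For a report $r$, let $t(r)$ be her expected payment, and let $Q_j(r)$ be the probability that $\pi_is\ge a_j$.

Classify the reports with $t(r)\ge0$ by the vector $(\lfloor LQ_j(r)\rfloor)_{j=1}^L$. This vector is nonincreasing, so there are at most $\binom{2L}{L}\le4^L$ classes. Let $t_C\ge0$ be the infimum of $t$ on class $C$.

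If she reports $r$, her expected value is at least $\sum_j\Delta_{ij}Q_j(r)$. If she is truthful, it is at most $\sum_j\Delta_{ij}Q_j(v_i)+E[\Delta_{iJ}\mid v_i]$. For $v_i\in C$, incentive compatibility against the reports in $C$ therefore gives
$$t(v_i)\le t_C+v_i(1)/L+E[\Delta_{iJ}\mid v_i].$$
Participation gives $t_C\le t(v_i)\le v_i(1)$, so $t_C\Pr[v_i\in C]\le M$. Discarding negative payments and using (9),
$$\Pi_B\le4^LM+2W/L .$$

Let $\rho=\mathrm{PoI}_P$. The claim is trivial if $\rho=1$. Otherwise take $L=\lceil\frac14\log_2\rho\rceil$. By (8) and the inequality $\log_2\rho\le1.062\sqrt\rho$,
$$\frac{\Pi_B}{W}\le\frac{16}{\sqrt\rho}+\frac{8}{\log_2\rho}\le\frac{25}{\log_2\rho}.$$

### E.2 The construction

Fix $L\ge64$ and let $K=\lfloor e^{L/64}\rfloor\ge2$. There are sets $S_1,\dots,S_K\subset\{1,\dots,L\}$ with
$$|S_k\setminus S_l|\ge L/8\qquad(k\ne l).$$
Indeed, for independent uniformly random sets, Hoeffding's inequality bounds the failure probability of each ordered pair by $e^{-L/32}$, and $K(K-1)e^{-L/32}<1$.

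**Contracts.** For large $\Lambda$, let $s_u=\Lambda^{u-2L-1}$ for $1\le u\le2L$, and define
$$\phi_k(s)=\frac s\Lambda+\frac{1-1/\Lambda}{|S_k|}\sum_{j\in S_k}\min\{1,s/s_{2j}\}.$$
Then $\phi_k\in\mathcal V$ and $\phi_k(1)=1$. As $\Lambda\to\infty$,
$$\phi_k(s_{2j})-\phi_k(s_{2j-1})\to\mathbf 1[j\in S_k]/|S_k| .$$

The platform draws $u$ uniformly and runs a network of size $s_u$. Contract $l$ costs $2^l/(20L)$. It grants access when $u=2j$ with $j\in S_l$, and when $u=2j-1$ with $j\notin S_l$.

For the curve $\phi_k$, the expected value of contract $k$ minus that of contract $l\ne k$ tends to
$$\frac{|S_k\setminus S_l|}{2L|S_k|}\ge\frac1{16L}.$$
For large $\Lambda$, type $2^k\phi_k$ therefore strictly prefers buying contract $k$ to receiving any other contract for free. In particular, she prefers it to every alternative, including abstention.

**Population.** Put $\kappa=s_1/2$. Give type $2^k\phi_k$ probability $\kappa2^{-k}$. Give probability $\kappa2^{-K-1}$ to any rich population with $\bar\theta=2^{K+1}$. All remaining users have the curve $\kappa s$, and for large $\Lambda$ they buy nothing. The resulting population is rich, and
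$$K\kappa\le W\le(K+2)\kappa,\qquad M\le4\kappa .$$

**Mechanism.** Let $m_u=\lceil s_un\rceil$, and set aside $m_{2L}$ standby users. Every other user chooses her best contract at the sizes $m_u/n$, or abstains. If more than $m_1$ users choose contracts, cancel all contracts and payments. Otherwise draw $u$, admit the entitled users, and fill up to $m_u$ with standby users.

Whether a buyer's contract is canceled does not depend on which contract she chose. So for any reports of the others, truthful choice maximizes her expected payoff and makes it nonnegative.

**Profit.** A user buys with probability at most $\kappa<s_1$, so the probability of cancellation vanishes. The strict preferences above persist for large $n$. Hence
$$\liminf_n\Pi_B(n)\ge(1-s_{2L})\frac{K\kappa}{20L}\ge\frac{K\kappa}{40L}.$$
Thus $\mathrm{PoI}_B\le80L$, while $\mathrm{PoI}_P\ge K/4\ge e^{L/64}/8$. Theorem 2 gives $\mathrm{PoI}_E=\mathrm{PoI}_P$. Letting $L$ grow completes the proof. ∎

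## Appendix F: Proof of Theorem 6

In both parts, take the limit of Lemma B.1 for a random user of each side, along a common subsequence. The size $s$ then has the same law $\mu$ in every tuple.

### F.1 Contributors and pure consumers

Properties (a), (b) and (c) hold on both sides, and they are all that the derivation of (7) uses. Property (d) holds on side 1, which gives the term $R_1(s)-c_1s$ as before. By (7), the profit per user on side 2 is at most
$$\int_{(0,1]}\mu(ds)\int(p-c_2)D^2_s(p)\,\alpha_s(dp).$$
The inner integral is at most $\sup_{p\ge c_2}(p-c_2)D^2_s(p)$. Adding the two sides proves the upper bound.

For the lower bound, run the scheme of Section 3.1 on side 1. Whenever it is not canceled, sell access to side 2 at one posted price.

### F.2 Lipschitz externalities

Represent exclusion by an isolated point $\star$ with $v(\star)=0$, and let every menu contain $(\star,0)$. The proofs of Lemmas B.1 and B.2 carry over, with boxes in place of intervals and with $E[x\mid s]=s_k$ on side $k$.

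Let $Z_{h,\lambda}(A)$ consist of the items $(\sigma,q)$ with $\sigma\ne\star$, $q\le h$, and
$$q-q'\le\lambda\|y-\sigma\|\qquad\text{for all }(y,q')\in A\text{ with }y\ne\star .$$
Its items have distinct sizes. Apart from exclusion, it contains every favorite of every $\lambda$-Lipschitz curve bounded by $h$.

Fix $h<h'<\bar\theta$ and $\lambda<\lambda'<\bar\lambda$, and let $w_b(s)=(h'-\lambda'\|s-b\|)^+$. Suppose that $(\sigma,q)\in Z_{h,\lambda}(A)$ and $\|b-\sigma\|\le\delta<(h'-h)/\lambda'$. Then $(\sigma,q)$ gives $w_b$ positive payoff. Every favorite $(y,q')$ of $w_b$ therefore has $w_b(y)>0$, and
$$\lambda'(\|y-b\|-\delta)\le q-q'\le\lambda(\|y-b\|+\delta).$$
It follows that
$$\|y-b\|\le C\delta,\qquad C=\frac{\lambda'+\lambda}{\lambda'-\lambda}.$$

On a grid of spacing $\delta$, the boxes of radius $C\delta$ overlap at most $(2C+1)^d$ times. The argument of Step 1 in Lemma B.3 thus shows that every $Z_{h,\lambda}(A)$ is almost surely finite.

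The favorites of $w_b$ lie in the finite set $Z_{h',\lambda'}(A)$, and their sizes are within $(C+1)\delta$ of $\sigma$. So $T_A(w_b)=\{\sigma\}$ for all $b$ near $\sigma$, which is the conclusion of Step 2.

Step 3 now applies with dyadic boxes, letting $h\uparrow\bar\theta$ and $\lambda\uparrow\bar\lambda$. Appendix B.3 then gives each side a plan at $\mu$-almost every $s$, and these plans reproduce its expected revenue. Summing over the sides proves the upper bound.

For the lower bound, fix $s$ and run the scheme of Section 3.1 on every side with $m_k=\lceil s_kn_k\rceil$. Make no offers on sides with $s_k=0$, and cancel on all sides if any side fails. Lower each price by $\bar\lambda/\min_kn_k$ to absorb the rounding of sizes. Then every user with $v(s)\ge p$ accepts, and the acceptance probabilities converge to $D^k_s(p)$. The argument of Appendix A completes the proof. ∎
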